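# The Limits of Unlimited Sensing with Time-Limited Pulses: A Sharp Dynamic Range Law for Arbitrarily Many Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo converters can acquire filtered spike trains whose amplitude far exceeds the converter's range. For spline pulses, Guo and Bhandari gave an unfolding condition that does not involve the number of spikes. At a fixed spline degree, it permits a dynamic range polynomial in the sampling rate. We determine how far a guarantee of this kind can be improved when the samples are quantized.

Let the pulse span $N$ samples, each stored with $B$ bits, and let $\rho$ be the ratio of the admissible amplitude to the worst error in the recovered samples. For every pulse, every memoryless converter and every decoder that handles arbitrarily many spikes, we prove
$$\ln\rho\le N\operatorname{arccosh}(2^{B/N})+\ln(54BN^2).$$
A modulo converter with a Dolph–Chebyshev spline pulse and an explicit causal decoder attains this exponent asymptotically as $N,B\to\infty$, and within a constant factor for each fixed $B\ge3$. For fixed $B$, the exponent is asymptotic to $\sqrt{2BN\ln2}$. Random gains attain this constant for every $B\ge1$, with high probability for each input in a window of $N^{4/3}$ samples.

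If one compactly supported pulse must serve all sampling rates at a fixed $B\ge3$, then a nondecreasing rate $R(\ln\rho)$ is achievable exactly when $\int^\infty \ell\,d\ell/R(\ell)<\infty$. We also derive error bounds for the delays and amplitudes of a fixed number of off-the-grid spikes.

**Index Terms.** Dynamic range, lower bounds, modulo sampling, quantization, super-resolution, unlimited sensing.

## I. Introduction

Suppose that a time-of-flight (ToF) camera looks through a bright translucent sheet at a dim object. Each pixel receives overlapping echoes of one short pulse, and their strengths may differ by orders of magnitude. The scene and the received waveform are modeled as
$$s=\sum_{k=0}^{K-1}\Gamma_k\,\delta(\cdot-\tau_k),\qquad g(t)=\sum_{k=0}^{K-1}\Gamma_k\,\psi(t-\tau_k),\qquad g[n]=g(nT).\tag{1}$$
The dim object can be located only if the samples are known very precisely relative to the strongest admissible input. Call this amplitude-to-error ratio the *resolution* $\rho$. A conventional $B$-bit analog-to-digital converter (ADC), read sample by sample, has $\rho=2^B$.

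**A: The Promise of Folding.** In the Unlimited Sensing Framework (USF) [2], the waveform is reduced modulo $2\lambda$ to $\mathscr M_\lambda(g)\in[-\lambda,\lambda)$ before quantization. If the folds can be undone, the error is at most $\lambda2^{-B}$, however large $g$ is.

Guo and Bhandari [1] applied this idea to (1) with compactly supported spline pulses of degree $L$ and knot spacing $\gamma$. The unfolding step of their Theorem 2 uses differences of order $h\le L$. Up to a bounded constant, it requires
$$\|s\|_{\mathsf{TV}}\,\|\psi\|_\infty\lesssim\lambda\,(\gamma/\pi T)^h.\tag{2}$$
This condition does not involve $K$. Sparsity enters only afterwards, when the spikes are estimated.

**B: What Remains Open?** Condition (2) is sufficient and concerns unquantized data. An analysis under quantization is listed as open in [1]. Differences of order $h$ amplify errors by up to $2^h$, so a worst-case guarantee of this form needs $h<B$ (see also [3]). If the pulse spans $N$ samples, it gives $\log\rho=O(B\log N)$. This leaves open whether the limitation comes from the decoder, the pulse, the modulo map or the bit budget.

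**C: Related Work.** For bandlimited signals of finite energy, unquantized modulo samples suffice at any rate above Nyquist. Romanov and Ordentlich [4] prove this by prediction with Chebyshev filters, and note that their filters do not tolerate quantization. Romero and Shafkulovska [5] show that recovery is unstable without an energy bound and stable with one. Shift-invariant spaces are treated in [6] using analog preprocessing.

The closest work on quantization is by Ordentlich *et al.* [7]. For a Gaussian process with a given spectrum, they show that predictive unfolding approaches the rate–distortion bound in several regimes. For bandlimited spectra, the error decays exponentially in the oversampling factor. Boufounos [8] obtained exponential decay in fixed dimension from random projections followed by a dithered periodic quantizer. Monic filters with bounded $\ell_1$-norm underlie Güntürk's exponentially accurate sigma-delta schemes [9].

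We use all three ideas. However, a time-limited pulse cannot be bandlimited, and we are not aware of earlier work that finds the best resolution over such pulses.

**D: Contributions.** Define
$$\Phi(N,B)=N\operatorname{arccosh}(2^{B/N})=B\ln2+N\ln\!\Big(1+\sqrt{1-4^{-B/N}}\Big).\tag{3}$$
The term $B\ln 2$ is what a conventional ADC delivers. We show that the other term is, to leading order, the most that can be added.

- **Lower bound on the error.** For every pulse spanning $N$ samples and every memoryless converter, recovery of the samples of all $K$-spike inputs forces $\rho\le27KN\,2^{BN/K}e^{\Phi}$ (Theorem 1).
- **Matching constructions.** With a designed spline pulse, a modulo ADC attains $\ln\rho\sim\Phi$ as $N,B\to\infty$, for any number of spikes (Theorem 2). At fixed $B\geq 1$, random gains attain the same asymptotics for each input with high probability, in a window of $N^{4/3}$ samples (Theorem 3).
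- **Fixed pulses.** An integral test decides which sampling rates one pulse can support for arbitrarily many spikes at fixed $B\ge3$ (Theorem 4). The rate $\rho^{1/h}$ in (2) can be lowered to $(\ln\rho)^2(\ln\ln\rho)^{1+\delta}$ for every $\delta>0$, but not for $\delta=0$.
- **Super-resolution.** For spline degree $L\ge2K-1$, the gain carries over to the delays and amplitudes of $K$ spikes (Theorem 5).

**Notation.** We write $\jmath=\sqrt{-1}$, $\widehat\psi(\omega)=\int\psi(t)e^{-\jmath\omega t}dt$ and $\|s\|_{\mathsf{TV}}=\sum_k|\Gamma_k|$. A causal sequence $b[n]$ is identified with $b(z)=\sum b[n]z^n$, and $\|b\|_p$ is the $\ell_p$-norm of its coefficients. The B-spline $\beta_L$ has degree $L\ge1$ and support $[0,L+1]$. The Chebyshev polynomial of degree $J$ is $\mathsf T_J$.

## II. Limits of Amplitude Super-Resolution

**A: Problem Formulation.** A *pulse* is a nonzero, real, continuous function of compact support. It *spans $N$ samples* if, after a delay, it vanishes outside $[0,NT]$. In (1) we take $\Gamma_k\in\mathbb R$ and $\tau_k\ge0$.

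A *$B$-bit converter* records $q_n(g[n])$, where the $q_n$ are arbitrary maps from $\mathbb R$ to a set of $2^B$ symbols. This covers clipping, companding, time-varying thresholds, and several modulo channels sharing $B$ bits.

The system *attains resolution $\rho$ on $K$ spikes* if, for some $\epsilon>0$, a decoder recovers every $g[n]$ to within $\epsilon$ whenever $s$ has at most $K$ spikes and
$$\|s\|_{\mathsf{TV}}\|\psi\|_\infty\le\rho\,\epsilon.\tag{4}$$
Let $\rho^\star(N,B)$ be the supremum of the resolutions attained on all finite spike trains, over all pulses spanning $N$ samples and all $B$-bit converters.

A $B$-bit modulo ADC returns
$$y[n]=\mathscr M_\lambda(g[n])+e[n],\qquad |e[n]|\le\epsilon=\lambda2^{-B},\qquad n\ge0.\tag{5}$$
*Exact unfolding* means recovering $g+e$. Under (4), it extends the dynamic range by the factor $\rho2^{-B}$.

**B: Tools from Harmonic Analysis.** We use three classical results.

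- *Carlson's inequality* [10]. Every real sequence satisfies
$$\Big(\sum_{k\ge1}|f_k|\Big)^4\le\pi^2\sum_{k\ge1}f_k^2\sum_{k\ge1}k^2f_k^2.$$
- *Turán's lemma* (see [11]). There is an absolute constant $C\ge1$ such that every polynomial $Q$ with at most $m$ nonzero coefficients satisfies
$$\max_{|z|=1}|Q(z)|\le C^m\max_{|z|=1,\ \operatorname{Re}z\le0}|Q(z)|.$$
- *The Paley–Wiener theorem* [12, Thm. XII]. Every pulse satisfies $\int\big|\ln|\widehat\psi(\omega)|\big|\,(1+\omega^2)^{-1}d\omega<\infty$.

The function $\Phi$ comes from the next lemma, which says that a short filter with a large peak gain must expand volume. The proof is Schur's algorithm. The two relations in (7) are known as the Plancherel identity and the $\ell_1$ bound for the nonlinear Fourier transform [13].

**Lemma 1.** *Let $b$ be a real polynomial of degree less than $N$, with $\max_{|z|=1}|b|\ge\sinh(Ny)$ for some $y\ge0$. Let $\mathbf H$ be the $(W+N-1)\times W$ matrix of convolution with $b$. Then*
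$$\tfrac12\ln\det(\mathbf I+\mathbf H^\top\mathbf H)\ge WN\ln\cosh y.\tag{6}$$

*Proof.* By Fejér–Riesz factorization, there is a real polynomial $a$ of degree less than $N$ such that $|a|^2-|b|^2=1$ on the unit circle, $a(0)>0$, and $a$ has no zeros in the closed disc. We claim that every such pair admits $x_1,\dots,x_N\ge0$ with
$$a(0)=\prod_i\cosh x_i,\qquad |a|+|b|\le e^{\sum_i x_i}\quad\text{on }|z|=1.\tag{7}$$

This is clear for $N=1$. For $N\ge2$, the maximum principle gives $|b/a|<1$ in the closed disc. Put $\tanh\xi=b(0)/a(0)$ and define
$$a_1=a\cosh\xi-b\sinh\xi,\qquad zb_1=b\cosh\xi-a\sinh\xi.$$
Then $a_1$ has no zeros in the closed disc, $a_1(0)=a(0)/\cosh\xi$ and $\deg b_1\le N-2$. Moreover,
$$a_1(z)a_1(1/z)-b_1(z)b_1(1/z)=1.$$
The coefficient of $z^{N-1}$ in this identity shows that $\deg a_1\le N-2$. Inverting the transformation gives $|a|+|b|\le e^{|\xi|}(|a_1|+|b_1|)$ on the circle. Thus (7) follows by induction.

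On the circle, $|a|+|b|=e^{\operatorname{arcsinh}|b|}$, so $\sum x_i\ge Ny$. Convexity of $\ln\cosh$ now gives $\ln a(0)\ge N\ln\cosh y$.

Finally, $\mathbf I+\mathbf H^\top\mathbf H=\mathbf A^\top\mathbf A$, where $\mathbf A$ is the convolution matrix of $a$. Its first $W$ rows form a triangular matrix with diagonal $a(0)$. Hence $\det\mathbf A^\top\mathbf A\ge a(0)^{2W}$. ∎

**C: Main Result: A Bound for Every Pulse and Converter.**

**Theorem 1.** *If a pulse spanning $N$ samples and a $B$-bit converter, $B\ge1$, attain resolution $\rho$ on $K$ spikes, then*
$$\rho\le27\,KN\,2^{BN/K}\,e^{\Phi(N,B)}.\tag{8}$$
*In particular, $\rho^\star(N,B)\le54BN^2e^{\Phi(N,B)}$.*

*The bound (8) already holds for positive spikes at least $T$ apart whose waveform lies in $[0,(2K\sqrt N+N+1)T]$. For a randomized system that succeeds with probability at least $1/2$ on each input, it holds with $54$ in place of $27$.*

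*Proof.* Normalize $\|\psi\|_\infty=1$. Choose $t_0\in(0,T]$ so that $b[l]=\psi(t_0+lT)$, $0\le l<N$, has an entry of modulus one. Then $\max_{|z|=1}|b|\ge1$. Set
$$x=\operatorname{arccosh}(2^{B/N}),\qquad W=\lceil K\coth x\rceil,\qquad M=W+N-1.$$
Since $\tanh^2x\ge1-4^{-1/N}\ge3/(4N)$, we have $\coth x\le1.16\sqrt N$. Therefore
$$1+W/K\le3.16\sqrt N,\qquad M/K\le2.16N.\tag{9}$$

Place weights $u_1,\dots,u_W$ at the times $T-t_0,\dots,WT-t_0$. The waveform lies in the stated window. Its samples $g[1],\dots,g[M]$ form the vector $\mathbf{Hu}$, and all other samples vanish.

**Large singular values.** Let $\sigma_1\ge\dots\ge\sigma_W>0$ be the singular values of $\mathbf H$. Define $t,y>0$ by $t\sigma_K^2=K/W$ and $\sqrt t=\sinh(Ny)$.

For $i>K$ we have $\ln(1+t\sigma_i^2)\le K/W$. For $i\le K$ we have $1+t\sigma_i^2\le(1+W/K)t\sigma_i^2$. Apply Lemma 1 to $\sqrt t\,b$ and use $\sqrt t\le e^{Ny}/2$ to get
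$$WN\ln\cosh y\le\frac K2\ln\!\big(e(1+W/K)\big)+K(Ny-\ln2)+\sum_{i\le K}\ln\sigma_i.$$
On the other hand, the tangent line of $\ln\cosh$ at $x$ gives
$$WN\ln\cosh y\ge KN\coth x\,\ln\cosh y\ge(W-1)B\ln2+KN(y-x).$$
The unknown $y$ cancels, leaving
$$\Big(\prod_{i\le K}\sigma_i\Big)^{1/K}\ge\frac{2\cdot2^{B(W-1)/K}e^{-Nx}}{\sqrt{e(1+W/K)}}.$$

**Selecting $K$ delays.** The $K\times K$ principal minors of $\mathbf H^\top\mathbf H$ sum to the $K$-th elementary symmetric function of the $\sigma_i^2$. This is at least $\prod_{i\le K}\sigma_i^2$. There are at most $(eW/K)^K$ such minors, so some set $S$ of $K$ columns satisfies
$$d_S:=\det(\mathbf H_S^\top\mathbf H_S)^{1/(2K)}\ge\frac{2\cdot2^{B(W-1)/K}e^{-Nx}}{e(1+W/K)}.\tag{10}$$

**Counting outputs.** Every $\mathbf u\in[0,\rho\epsilon/K]^S$ satisfies (4), and these inputs produce at most $2^{BM}$ outputs. If an output is decoded as $\widetilde{\mathbf g}$, every input producing it satisfies $\|\mathbf H_S\mathbf u-\widetilde{\mathbf g}\|_2\le\epsilon\sqrt M$. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. Comparing volumes and taking $K$-th roots gives
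$$\frac{\rho}{K}\le2^{BM/K}\,\frac{\sqrt{2\pi eM/K}}{d_S}.$$
Substituting (9) and (10) proves (8). Taking $K=BN$ gives the bound on $\rho^\star$.

In the randomized case, Fubini's theorem provides one realization that succeeds on half of the cube. This costs a factor $2^{1/K}\le2$. ∎

**Remarks.**

1. Since $\ln\cosh x\le x^2/2$, we have $\Phi\ge\sqrt{2BN\ln2}$. The factor $2^{BN/K}$ is therefore negligible in the exponent once $K\gg\sqrt{BN}$.
2. The difficult inputs are still sparse. For fixed $B$, they have $O(N^{-1/2})$ spikes per sample.

## III. Robust Unfolding with Chebyshev Spline Pulses

To approach (8), we need a predictor that cancels a large pulse while amplifying bounded errors by less than $2^B$. We design the pulse and the predictor together.

**A: Pulse and Predictor.** Fix an integer $J\ge1$ and a real number $B_0>0$. Define $c>1$, $x>0$ and $\alpha\in(0,\pi)$ by
$$c=\cosh x=2^{B_0/J}=\sec(\alpha/2).$$
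Let $h(z)=1-2z\cos\alpha+z^2$, and set
$$b(z)=z^{J/2}\,\mathsf T_J\!\Big(c\,\frac{z^{1/2}+z^{-1/2}}2\Big),\qquad p(z)=h(z)\Big(\frac{2}{1+z+\sqrt{h(z)}}\Big)^{J}.\tag{11}$$
Here $\sqrt h$ is analytic in the unit disc and equals $1$ at $0$. The sequence $b$ is Dolph's window [14].

Put $\kappa(\theta)=\operatorname{arccosh}(c\cos(\theta/2))$ on the *passband* $|\theta|<\alpha$, and $\kappa(\theta)=0$ on the *stopband* $\alpha\le|\theta|\le\pi$. Extend $\kappa$ periodically.

**Lemma 2.** *The polynomial $b$ has degree $J$, nonnegative coefficients and $b(1)=\cosh(Jx)$. The function $J\kappa$ has mean $B_0\ln2$. The filter $p$ is real and causal, with $p[0]=1$. At $z=e^{\jmath\theta}$,*
$$|b|\le e^{J\kappa(\theta)},\qquad|p|=2^{B_0}|h|\,e^{-J\kappa(\theta)}.\tag{12}$$
*Moreover, for every $J$,*
$$\|p\|_1\le5.67\cdot2^{B_0}\sqrt{1+B_0}.\tag{13}$$

*Proof.* Let $r=c\sqrt h$ and $\mu_\pm=(c(1+z)\pm r)/2$. These are the roots of $\mu^2-c(1+z)\mu+z$, and
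$$b=\frac{\mu_+^J+\mu_-^J}2=\frac12\operatorname{tr}\begin{pmatrix}c&\sinh x\\ z\sinh x&cz\end{pmatrix}^{J}.$$
This proves the first sentence.

Since $\mu_+\mu_-=z$ and $\mu_+(0)=c$, the function $\mu_+$ has no zeros in the closed disc. At $z=e^{\jmath\theta}$, the numbers $\mu_\pm e^{-\jmath\theta/2}$ have product $1$ and sum $2c\cos(\theta/2)$. Their moduli are thus $e^{\kappa}$ and $e^{-\kappa}$. As $\mu_+(1)=e^x$, continuity on the passband gives $|\mu_+|=e^\kappa$.

The mean value property of $\ln|\mu_+|$ shows that $\kappa$ has mean $\ln c$. With $w=1/\mu_+$, we have $p=2^{B_0}hw^J$, and (12) follows. The maximum principle gives $e^{-x}\le|w|<1$ in the open disc.

To prove (13), we bound the derivative of $f=hw^J$. The quadratic equation yields
$$1-cw=zw(c-w),\qquad r=w^{-1}-zw,\qquad w'=-w(c-w)/r.$$
The first identity gives $|1-cw|\le|w|\,|c-w|$. Combine this with
$$|c-w|^2-|1-cw|^2=(c^2-1)(1-|w|^2)$$
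to obtain $|c-w|^2\le c^2-1$. The first two identities then give
$$|(c-w)r|=\left|\frac{(c-w)^2+(c^2-1)w^2}{cw}\right|\le\frac{c^2-1}{c}\big(|w|^{-1}+|w|\big)\le2(c^2-1).$$
Since $f'=h'w^J-Jw^J(c-w)r/c^2$, it follows that
$$|f'|\le|h'|+2J(1-c^{-2})\le|h'|+4B_0\ln2.$$

By Parseval's identity, $\|f\|_2\le\|h\|_2\le\sqrt6$ and $\|f'\|_2\le\sqrt8\,(1+B_0)$. Carlson's inequality gives
$$\sum_{k\ge1}|f[k]|\le\big(\pi\sqrt{48}\,(1+B_0)\big)^{1/2}\le4.67\sqrt{1+B_0}.$$
Multiplying by $2^{B_0}$ and adding $p[0]=1$ proves (13). ∎

For $N\ge L+2$, take $J=N-L-1$ and define the nonnegative pulse
$$\psi(t)=\sum_{l=0}^Jb[l]\,\beta_L(t/T-l).\tag{14}$$
It spans $N$ samples. Up to a delay, it belongs to the spline class of [1] with $\gamma=T$. Its integral is $Tb(1)$, so
$$\|\psi\|_\infty\ge\frac{b(1)}N\ge\frac{e^{\Phi(J,B_0)}}{2N}.\tag{15}$$
B-splines form a nonnegative partition of unity. Hence, for arbitrary off-the-grid delays, the samples satisfy
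$$g=b*u,\qquad u[n]=\sum_k\Gamma_k\beta_L(n-\tau_k/T),\qquad\|u\|_1\le\|s\|_{\mathsf{TV}}.\tag{16}$$

**B: Recovery Algorithm and Guarantee.** We insert $p$ into the predictive recursion of [4], [7].

> **Algorithm 1: Causal unfolding.** For $n=0,1,2,\dots$:
> 1. Compute $\zeta[n]=\sum_{k=1}^np[k]\,v[n-k]$.
> 2. Output $v[n]=\mathscr M_\lambda(y[n]+\zeta[n])-\zeta[n]$.

**Theorem 2.** *Let $B\ge3$ and $N\ge L+2$. Define $B_0$ by $6\cdot2^{B_0}\sqrt{1+B_0}=2^B$, and use the pulse (14). Algorithm 1 unfolds (5) exactly, for any number of spikes and any errors $|e[n]|\le\epsilon$, provided that*
$$\|s\|_{\mathsf{TV}}\|\psi\|_\infty\le\rho_0\,\epsilon,\qquad\rho_0=\frac{e^{\Phi(N-L-1,\,B_0)}}{16N}.\tag{17}$$

*Proof.* By (15) and (17), $\|s\|_{\mathsf{TV}}\le\epsilon/8$. By (12), $\|p*b\|_\infty\le\|p*b\|_2\le\sqrt6\cdot2^{B_0}$. Using (13) and (16), we obtain
$$\|p*(g+e)\|_\infty\le\Big(\frac{\sqrt6}8+5.67\sqrt{1+B_0}\Big)2^{B_0}\epsilon<2^B\epsilon=\lambda.$$
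Suppose that $v=g+e$ before time $n$. Then $y[n]+\zeta[n]$ is congruent modulo $2\lambda$ to $(p*(g+e))[n]$, which lies in $(-\lambda,\lambda)$. Folding therefore returns this number, and $v[n]=g[n]+e[n]$. ∎

**Corollary 1 (Dynamic range law).** *As $\min(N,B)\to\infty$,*
$$\ln\rho^\star(N,B)=(1+o(1))\,N\operatorname{arccosh}(2^{B/N}).$$
*For fixed $B\ge3$, $\ln\rho^\star=\Theta(\sqrt N)$. For $N\ge3$ and $B\ge N\log_2N$, we have $\log_2\rho^\star=B+N+O(\log B)$. A modulo ADC attains each of these estimates.*

*Proof.* Write $\Phi=N\phi(B/N)$, where $\phi$ is the inverse of $\log_2\cosh$ on $[0,\infty)$. This function is increasing and concave, with $\phi(0)=0$. Thus $\Phi$ is homogeneous of degree one and nondecreasing in both arguments, which gives
$$\Phi(J,B_0)\ge\min(J/N,\,B_0/B)\,\Phi(N,B).$$
Take $L=1$ in Theorem 2. We have $B_0\ge1/4$, $B_0=B-O(\log B)$ and $\ln(BN)=o(\Phi)$. The first two claims follow from Theorems 1 and 2. For the third, use the second expression in (3) and note that $4^{-B_0/J}=O(1/N)$. ∎

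At high bit depth, each sample in the pulse is thus worth about one extra bit of dynamic range. At low bit depth, the total gain is of order $\sqrt{BN}$ bits.

**C: The Exact Constant at Fixed Bit Depth.** Theorem 2 spends $B-B_0$ bits on worst-case errors, which matters when $B$ is small. To show that the constant in Theorem 1 is also sharp there, we use a randomized periodic quantizer in the spirit of [8].

Let $M=\lceil N^{4/3}\rceil$. Draw gains $G_n$ uniformly from $[0,1/M]$ and dithers $U_n$ uniformly from $[0,1]$, all independently, and reveal them to the decoder. The converter is
$$q_n(t)=\lfloor2^B(G_nt+U_n)\rfloor\bmod2^B.\tag{18}$$

**Theorem 3.** *Fix integers $B,L\ge1$ and a number $0<B_0<B$, and use (14) and (18). There is a decoder with the following property. For each finite spike train with $\|s\|_{\mathsf{TV}}\le1$ and waveform supported in $[0,MT]$, it recovers all samples to within $\exp(O(N^{2/5}))$ with probability $1-o(1)$ as $N\to\infty$. The estimates are uniform in $s$.*

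*Consequently, on this window, the best resolution of randomized systems that succeed with probability at least $1/2$ on each input satisfies*
$$\ln\rho=(1+o(1))\sqrt{2BN\ln2}.$$

*Proof.* Let $V\subset\mathbb R^M$ consist of the vectors whose discrete Fourier transform vanishes on the stopband, and let $\Pi$ be the orthogonal projection onto $V$. Since $\alpha\asymp N^{-1/2}$, its dimension is $D=O(N^{5/6})$. By (12) and (16), every admissible sample vector satisfies $\|\mathbf g-\Pi\mathbf g\|_2\le1$.

Choose a maximal set $\mathcal N$ of admissible sample vectors whose projections are at mutual distance at least $1$. The decoder returns any member of $\mathcal N$ that produces the observed output, if there is one. For the true input $\mathbf g$, fix $\mathbf g^\circ\in\mathcal N$ with $\|\mathbf g-\mathbf g^\circ\|_2\le3$.

**Collision probabilities.** Given $G_n$, two numbers at distance $t$ receive the same symbol with probability $\Lambda(G_nt)$, where
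$$\Lambda(t)=\max\{0,\,1-2^B\operatorname{dist}(t,\mathbb Z)\}.$$
Hence $\mathbf g$ and $\mathbf g^\circ$ have different outputs with probability at most $3\cdot2^B/\sqrt M$. The function $\Lambda$ has period $1$ and mean $2^{-B}$. So, for $t\ge M^2$, the collision probability is at most $2^{-B}(1+1/M)$.

For a competitor $\mathbf g'\in\mathcal N$, put
$$\mathbf f=\mathbf g'-\mathbf g^\circ,\qquad\mathbf v=\Pi\mathbf f,\qquad E=\{n:|v[n]|>M^2+2\}.$$
Since $\|\mathbf f-\mathbf v\|_2\le2$, the outputs of $\mathbf g'$ and $\mathbf g^\circ$ agree with probability at most $e\,2^{-B|E|}$.

**Competitors with $|E|\ge N^{9/10}$.** Let $\mathbf C\preceq\mathbf I$ be the positive definite circulant matrix with eigenvalues $e^{-2J\kappa(2\pi k/M)}$. By (12) and (16), $\mathbf v^\top\mathbf C\mathbf v\le4$.

Apply Jensen's inequality to each eigenvector of the principal submatrix $\mathbf C_{EE}$. This gives
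$$\ln\det\mathbf C_{EE}\ge\sum_{n\in E}(\ln\mathbf C)_{nn}=-\frac{2|E|}M\sum_{k=0}^{M-1}J\kappa(2\pi k/M)=-2|E|\,(B_0+o(1))\ln2.$$
The last step holds because $J\kappa$ has mean $B_0\ln2$ and total variation $2Jx=o(M)$.

Fix $E$ and let $\widetilde{\mathbf C}=\mathbf C_{EE}\oplus\mathbf I_{E^c}$. As $\|\mathbf v_{E^c}\|_2\le\sqrt M(M^2+2)$, the triangle inequality gives $\mathbf v^\top\widetilde{\mathbf C}\mathbf v\le M^6$ for large $N$. All eigenvalues of $\widetilde{\mathbf C}$ are at most one. By interlacing, its compression to $V$ therefore has determinant at least $\det\mathbf C_{EE}$.

The vectors $\mathbf v$ are $1$-separated. Packing balls of radius $1/2$ in $V$ shows that the number of competitors with this $E$ is at most
$$(2M^3+1)^D\,2^{(B_0+o(1))|E|}.$$
The set $E$ is determined by the position of $\mathbf v$ relative to $2M$ hyperplanes in $V$, so only $M^{O(D)}$ sets occur. The probability that any of these competitors collides with $\mathbf g^\circ$ is thus at most
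$$M^{O(D)}\,2^{-(B-B_0-o(1))N^{9/10}}=o(1).$$

**Competitors with $|E|<N^{9/10}$.** We show that these are acceptable answers. Outside $E$, we have $|f[n]|\le M^2+4$. On the stopband, $|f(z)|\le2$. Hence $F(z)=\sum_{n\in E}f[n]z^n$ is bounded by $2M^3$ on the stopband.

Let $P=\lfloor\pi/(2\alpha)\rfloor$. Some residue class $k\in\{0,\dots,P-1\}$ modulo $P$ contains at most $|E|/P=O(N^{2/5})$ elements of $E$. Write
$$\frac1P\sum_{m=0}^{P-1}e^{-2\pi\jmath km/P}F(ze^{2\pi\jmath m/P})=z^kQ(z^P).$$
The polynomial $Q$ has $O(N^{2/5})$ nonzero coefficients.

If $|z|=1$ and $\operatorname{Re}z^P\le0$, all the rotated points lie in the stopband. So $|Q|\le2M^3$ on the left half of the circle. Turán's lemma gives $|Q|\le\exp(O(N^{2/5}))$ on the whole circle.

If $z$ lies in the passband, its other $P-1$ rotations lie in the stopband. Hence $|F(z)|\le P|Q(z^P)|+2PM^3$. This bounds $F$ on the whole circle, so $\|\mathbf f\|_\infty\le\exp(O(N^{2/5}))$, which proves the first assertion.

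**Optimality.** By (15), the resolution attained satisfies $\ln\rho\ge\sqrt{2B_0N\ln2}-O(N^{2/5})$, and $B_0<B$ is arbitrary. Conversely, apply Theorem 1 with $K=\lceil N^{2/3}\rceil$. Its inputs occupy $O(N^{7/6})\le M$ samples. It gives $\ln\rho\le\sqrt{2BN\ln2}+O(N^{1/3})$. ∎

## IV. Sampling Theorem for a Fixed Pulse

The pulse (14) depends on the sampling rate. In (2), the pulse is fixed and only $T$ changes. The next theorem gives the exact price of this restriction.

**Theorem 4.** *Fix $B\ge3$, and let $R:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

1. *There is one pulse such that, for every large $\ell$, some $B$-bit converter at some rate $1/T\le R(\ell)$ attains resolution $e^\ell$ on all finite spike trains.*
2. *There is a nonnegative $C^\infty$ pulse supported in $[0,1]$ with the following property. For every large $\ell$ and every rate $1/T\ge R(\ell)$, the data (5) can be unfolded exactly whenever $\|s\|_{\mathsf{TV}}\|\psi\|_\infty\le e^\ell\epsilon$.*
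3. $\displaystyle\int_1^\infty\frac{\ell\,d\ell}{R(\ell)}<\infty.$

*Proof.* Clearly 2 implies 1.

**Sufficiency (3 implies 2).** We use an infinite convolution of boxes, following Ingham [15]. Put $m_i=2^{i+2}$ and $\Omega_i=R(2^i)/(6m_i)$. Let $\varphi_i$ be the $m_i$-fold convolution of the uniform probability density on $[0,2e/\Omega_i]$. Then $|\widehat\varphi_i(\omega)|\le e^{-m_i}$ for $|\omega|\ge\Omega_i$.

The support of $\varphi_i$ has length $12e\,m_i^2/R(2^i)$. These lengths are summable by condition 3 and monotonicity. Choose $i_0$ so that their sum over $i\ge i_0$ is at most $1/2$. With a $C^\infty$ probability density $\chi$ supported in $[0,1/2]$, define
$$\psi=\chi*\varphi_{i_0}*\varphi_{i_0+1}*\cdots.$$

Suppose that $2^i\le\ell<2^{i+1}$ with $i\ge i_0$. Take $p$ from Lemma 2 with $B_0=1/4$ and $J=12m_i^2$. Then
$$\|p\|_1<7.6,\qquad|p(e^{\jmath\theta})|\le5e^{-J\kappa(\theta)},\qquad\frac1{6m_i}\le x\le1.$$
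For $|\theta|\le x$ we have $c\cos(\theta/2)\ge(1+x^2/2)(1-x^2/8)\ge\cosh(x/2)$. Hence $J\kappa(\theta)\ge Jx/2\ge m_i$.

If $|\omega|\le\Omega_i$, then $|\omega T|\le x$, so the predictor supplies a factor $e^{-m_i}$. If $|\omega|\ge\Omega_i$, the pulse supplies it. Since $m_i>2\ell$,
$$|p(e^{-\jmath\omega T})\widehat\psi(\omega)|\le5e^{-2\ell}|\widehat\chi(\omega)|\qquad\text{for all }\omega.$$
Fourier inversion gives $\|p*g\|_\infty\le C_\psi e^{-\ell}\epsilon$. For large $\ell$, we conclude that $\|p*(g+e)\|_\infty<8\epsilon\le\lambda$, and Algorithm 1 succeeds.

**Necessity (1 implies 3).** After rescaling, assume that $\psi$ is supported in $[0,1]$, that $\|\psi\|_\infty=1$ and that $\epsilon=e^{-\ell}$. Then $|\widehat\psi|\le1$, and every train with $\|s\|_{\mathsf{TV}}\le1$ is admissible. By the Paley–Wiener theorem, the function
$$I(\ell)=\int_{\{|\widehat\psi|<e^{-\ell/2}\}}\frac{d\omega}{1+\omega^2}$$
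is integrable on $(0,\infty)$. It therefore suffices to prove, for large $\ell$, that
$$\ell/R(\ell)\le\ell^{-2}+280\pi B\,I(\ell).\tag{19}$$

Let $\nu=1/T\le R(\ell)$ and $N=\lceil\nu\rceil$. If $\nu>\ell^3$, then (19) is immediate, so assume $\nu\le\ell^3$. Theorem 1 shows that $\nu\ge c_B\ell^2$ for some $c_B>0$.

Let $\mathcal F=\{\omega\in[0,2\pi\nu):|\widehat\psi(\omega)|\ge e^{-\ell/2}\}$. Averaging over $\xi\in[0,2\pi\nu/N)$ gives a grid $\omega_k=\xi+2\pi k\nu/N$, $0\le k<N$, with $m\ge|\mathcal F|/(2\pi)$ points in $\mathcal F$. Consider the densities
$$f(t)=\mathbf 1_{[0,3]}(t)\sum_{\omega_k\in\mathcal F}a_ke^{\jmath\omega_kt},\qquad a_k\in5e^{-\ell/2}\mathbb Z\cap[0,1/(3N)].$$
Their real and imaginary parts have $L_1$-norm at most one.

On $[1,3]$, we have $(f*\psi)(t)=\sum a_k\widehat\psi(\omega_k)e^{\jmath\omega_kt}$. This interval contains $N$ consecutive sampling times, on which the exponentials are orthogonal. Two distinct choices of $(a_k)$ thus give samples that differ somewhere by at least $5\epsilon$. Their real or imaginary parts then differ by more than $3\epsilon$.

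Replace $\operatorname{Re}f$ and $\operatorname{Im}f$ by finite spike trains, concentrating the mass of each short interval at one point. This does not increase the total variation. By uniform continuity of $\psi$, we can arrange that each sample changes by less than $\epsilon/2$.

Distinct choices of $(a_k)$ must now produce distinct pairs of converter outputs. Each waveform lies in $[0,4]$, which contains at most $5\nu$ sampling times. Therefore
$$\big(e^{\ell/2}/(15N)\big)^m\le2^{10B\nu}.$$
For large $\ell$, this gives $m\le28B\nu/\ell$, and so $|\mathcal F|\le\Omega:=56\pi B\nu/\ell$.

For large $\ell$ we also have $1\le\Omega\le\pi\nu$. At least half of $[0,2\Omega]$ lies outside $\mathcal F$, so $I(\ell)\ge1/(5\Omega)$. This proves (19). ∎

## V. Super-Resolution for ToF Imaging

We return to the scene in (1). Spline pulses turn samples into moments [16], and a standard annihilating polynomial argument turns moments into spikes. The powers of the separation below are the known ones for clustered spikes [17]. What improves is the noise level at which they apply.

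**Theorem 5.** *Assume the hypotheses of Theorem 2, including (17), and let $L\ge2K-1$. Let the observation window be $\tau=MT$ for an integer $M>N$. Suppose that $s$ has $K$ spikes in $[0,\tau-NT]$, at mutual distance at least $\Delta\tau$, where $0<\Delta\le1$. Let $\widetilde s$ be any train of at most $K$ spikes in this interval whose samples are within $\epsilon$ of the output of Algorithm 1.*

*There is a constant $C_K$, depending only on $K$, such that the following holds with $\eta=C_KM\epsilon/\|\psi\|_\infty$. If $\min_k|\Gamma_k|\,\Delta^{2K-1}\ge\eta$, then, after relabeling,*
$$\frac{|\widetilde\tau_k-\tau_k|}{\tau}\le\frac{\eta}{|\Gamma_k|\Delta^{2K-2}},\qquad|\widetilde\Gamma_k-\Gamma_k|\le\frac{\eta}{\Delta^{2K-1}}.$$

*Proof.* Rescale so that $\tau=1$, and pad $\widetilde s$ with zero weights so that it has $K$ spikes. Let $Y\in[0,1]$ have density $\psi/\int\psi$. The transform $\widehat\beta_L$ has zeros of order $L+1$ at the nonzero multiples of $2\pi$. Poisson summation therefore gives
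$$\sum_nP(nT)\,\psi(nT-t)=b(1)\,\mathbb E\,P(t+Y)\qquad(\deg P\le L).$$

On polynomials of degree less than $2K$, the map $P\mapsto\mathbb E P(\cdot+Y)$ is triangular in the monomial basis, with unit diagonal and entries at most $4^K$. Its inverse is thus bounded in terms of $K$.

The samples of $s$ and $\widetilde s$ differ by at most $2\epsilon$, and $b(1)\ge\|\psi\|_\infty$. Hence every monic $Q$ of degree less than $2K$ with all roots in $[0,1]$ satisfies
$$\Big|\sum_k\Gamma_kQ(\tau_k)-\sum_k\widetilde\Gamma_kQ(\widetilde\tau_k)\Big|\le\eta_0:=C_K'\,\frac{M\epsilon}{\|\psi\|_\infty}.\tag{20}$$

**Delays.** Take $Q(t)=\prod_{i\ne k}(t-\tau_i)\prod_i(t-\widetilde\tau_i)$. Then
$$|\Gamma_k|\,\Delta^{K-1}\prod_i|\tau_k-\widetilde\tau_i|\le\eta_0.$$
If $C_K\ge4^KC_K'$, each $\tau_k$ has an estimated delay within $\Delta/4$. These delays are distinct, so we may label them $\widetilde\tau_k$. Every other factor is at least $\Delta/2$, which gives
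$$|\widetilde\tau_k-\tau_k|\le\frac{2^{K-1}\eta_0}{|\Gamma_k|\Delta^{2K-2}}.$$

**Amplitudes.** Take $Q(t)=\prod_{i\ne k}(t-\tau_i)(t-\widetilde\tau_i)$. Then $|Q(\widetilde\tau_k)|\ge(\Delta/2)^{2K-2}$ and
$$Q(\tau_k)/Q(\widetilde\tau_k)=1+O_K\big(|\widetilde\tau_k-\tau_k|/\Delta\big).$$
Divide (20) by $|Q(\widetilde\tau_k)|$ and insert the delay bound. Enlarging $C_K$ completes the proof. ∎

For an input at the full scale allowed by (17), the hypothesis becomes
$$\frac{\min_k|\Gamma_k|}{\|s\|_{\mathsf{TV}}}\;\Delta^{2K-1}\ge\frac{C_KM}{\rho_0}.$$
Fix $K$, $L$ and $B\ge3$, and let the window be polynomial in $N$. Then the weak-to-strong ratio and the relative separation can both be as small as $e^{-c\sqrt N}$, for some $c=c(K,B)>0$.

## VI. Conclusion

Under quantization, unfolding guarantees for time-limited pulses and arbitrarily many spikes can be improved from polynomial to root-exponential in the sampling rate at a fixed $B\ge3$, and no further. The governing exponent is $N\operatorname{arccosh}(2^{B/N})$. No memoryless converter exceeds it to leading order, and modulo sampling attains it as $N$ and $B$ grow. For a pulse fixed in advance, Theorem 4 identifies the achievable rates.

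The constructions assume ideal folding and an exactly realized pulse, and the polynomial factors have not been optimized. The decoder in Theorem 3 is exhaustive, and Theorem 5 does not provide a fast way to compute a consistent estimate.

Two questions remain open. The first is the exact constant for deterministic converters at small fixed $B$. The second is the optimal resolution for $K\ll\sqrt{BN}$, where (8) leaves room for a further gain from sparsity.
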